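# Convergence of Kernel Set-Membership Filters: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the convergence theorem of Chen, Werner, Kuh and Huang for the K-BEACON and K-SM-NLMS algorithms. Assuming a non-empty membership set, that theorem asserts that the parameter estimates converge and that the filtering error asymptotically respects the prescribed bound. We show that the first assertion is false for both algorithms, so the theorem cannot be proved as stated. We give a short proof of a corrected theorem, based on one inequality that covers both algorithms. It yields the error bound under exactly the original hypotheses, and convergence whenever the membership set has an interior point. A separate argument shows that a membership set of codimension one also suffices, while codimension two does not, and that the original statement holds almost surely for independent and identically distributed data.**

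***Index Terms*—Set-membership filtering, kernel methods, convergence analysis, Fejér monotonicity.**

## I. Introduction

Set-membership filtering (SMF) algorithms change their parameters only when the filtering error exceeds a prescribed bound $\gamma$. Two standard linear examples are SM-NLMS [1] and BEACON [2]. Chen *et al.* [3] combined them with the coherence-based dictionary rule of [4] to obtain the kernel algorithms K-SM-NLMS and K-BEACON.

Their main convergence result [3, Theorem 3] assumes that the set $\Omega_\infty$ of parameters consistent with all the data is non-empty. It concludes that the estimates converge and that, for bounded kernelized inputs, the errors satisfy $\limsup_i|e_i|\le\gamma$. The argument relies on recursions for bounding ellipsoids and spheroids. Its convergence part has a gap: the first inequality in [3, (44)] bounds the squared norm of a sum by the sum of the squared norms. Square-summable increments do not make a sequence converge, and we show that the gap cannot be filled.

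The tools used here have a long history. Weighted parameter errors are the usual Lyapunov functions for dead-zone and bounding-ellipsoid estimators [5], [6], and the asymptotic error bound for the linear algorithms goes back to [1], [2]. A sequence whose distance to every point of a set is non-increasing is called *Fejér monotone*. By a classical result associated with Raik and Moreau, it converges if the set has an interior point; see [7, Proposition 5.10]. Combettes and Vũ [8, Proposition 4.3] extended this to uniformly bounded variable metrics. For a fixed metric, Bauschke, Dao and Moursi [9] treated sets of codimension one and gave a slowly rotating, non-convergent sequence in codimension two. We borrow ideas from these works but invoke none of their results, nor any result of [3].

The contributions are the following:

- A short proof, common to both algorithms, of the error bound at full strength and of convergence when $\Omega_\infty$ has an interior point.
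- Convergence in codimension one, and almost sure convergence for independent and identically distributed (i.i.d.) data, although the metric of K-BEACON may be unbounded.
- Counterexamples to the original convergence claim for both algorithms, with a Gaussian or Laplacian kernel and two dictionary elements.

Section II writes the two algorithms as one recursion. Section III states the convergence results, Section IV presents the counterexamples, and Section V concludes. The short proof is Appendix A, which does not depend on the other appendices.

*Notation:* Vectors and matrices are set in boldface, and $(a,b)$ is a column vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\mathbf a\|_{\mathbf Q}^2=\mathbf a^{\mathrm T}\mathbf Q\mathbf a$, and $\preceq$ for the positive semidefinite order. The dimension of a convex set is that of its affine hull.

## II. Kernel SMF Algorithms

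### A. K-BEACON and K-SM-NLMS

The data follow the model

$$y_i=f(\mathbf x_i)+v_i. \tag{1}$$

Fix a kernel $\kappa$, an error bound $\gamma>0$ and a coherence threshold $\mu$. At time $1$ the dictionary is $\{\kappa(\cdot,\mathbf x_1)\}$, the weight is $\mathbf w_1=w_0$, and K-BEACON sets $\mathbf P_1=P_0>0$.

At time $i\ge2$, let $e_i$ be $y_i$ minus the output of the current filter at $\mathbf x_i$. If $|e_i|\le\gamma$, nothing changes. Otherwise, $\kappa(\cdot,\mathbf x_i)$ joins the dictionary provided that $|\kappa(\mathbf x_i,\mathbf x)|\le\mu$ for every dictionary center $\mathbf x$. In that case $\mathbf w_{i-1}$ is extended by a zero and $\mathbf P_{i-1}$ by a unit diagonal entry.

Let $\mathbf u_i$ list the values at $\mathbf x_i$ of the elements of the resulting dictionary. Then $e_i=y_i-\mathbf w_{i-1}^{\mathrm T}\mathbf u_i$. When $|e_i|>\gamma$, K-BEACON performs the update

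$$\mathbf w_i=\mathbf w_{i-1}+\frac{\lambda_ie_i\mathbf P_{i-1}\mathbf u_i}{1+\lambda_iG_i},\qquad \mathbf P_i^{-1}=\mathbf P_{i-1}^{-1}+\lambda_i\mathbf u_i\mathbf u_i^{\mathrm T}, \tag{2}$$

where $G_i=\mathbf u_i^{\mathrm T}\mathbf P_{i-1}\mathbf u_i$ and $\lambda_i=(|e_i|/\gamma-1)/G_i$. K-SM-NLMS, for which we put $\mathbf P_i=\mathbf I$, performs

$$\mathbf w_i=\mathbf w_{i-1}+\Big(1-\frac{\gamma}{|e_i|}\Big)\frac{e_i\mathbf u_i}{\|\mathbf u_i\|^2}. \tag{3}$$

### B. A Common Recursion

As in [3], let $m<\infty$ be the final dictionary size. From now on, $\mathbf u_i$ and $\mathbf w_i$ are padded with zeros to length $m$, and $\mathbf P_i$ is padded with an identity block. Then (2) and (3) hold in $\mathbb R^m$, whether or not the dictionary grows at time $i$. The constraint sets and the exact membership set are

$$\mathcal C_i=\{\mathbf w\in\mathbb R^m:|y_i-\mathbf w^{\mathrm T}\mathbf u_i|\le\gamma\},\qquad \Omega_\infty=\bigcap_{i\ge1}\mathcal C_i.$$

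An update with $\mathbf u_i=\mathbf 0$ can be requested only if $\mathcal C_i$ is empty, and we regard it as skipped. Put

$$\mathbf Q_i=\mathbf P_i^{-1},\qquad s_i=\operatorname{sgn}e_i,\qquad d_i=\max\{|e_i|-\gamma,0\},$$

and let $t_i=d_i/G_i$ at updates and $t_i=0$ otherwise.

*Observation:* With $\theta=1$ for K-BEACON and $\theta=0$ for K-SM-NLMS,

$$\mathbf w_i=\mathbf w_{i-1}+s_it_i\mathbf P_{i-1}\mathbf u_i,\qquad \mathbf Q_i=\mathbf Q_{i-1}+\frac{\theta t_i}{\gamma}\mathbf u_i\mathbf u_i^{\mathrm T}. \tag{4}$$

Moreover, at every update,

$$y_i-\mathbf w_i^{\mathrm T}\mathbf u_i=s_i\gamma. \tag{5}$$

*Proof:* In (2), $\lambda_i=t_i/\gamma$ and $1+\lambda_iG_i=|e_i|/\gamma$. In (3), $(1-\gamma/|e_i|)e_i=s_id_i$. This gives (4), and the left side of (5) is then $e_i-s_id_i=s_i\gamma$. ∎

## III. Convergence Analysis

The following theorem is the corrected form of [3, Theorem 3].

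*Theorem 1:* For either algorithm, suppose that $\hat{\mathbf w}\in\Omega_\infty$, and let $K=\|\mathbf P_1\|\,\|\mathbf w_1-\hat{\mathbf w}\|_{\mathbf Q_1}^2$.

(a) The estimates are bounded, and $\sum_{i\ge2}\|\mathbf w_i-\mathbf w_{i-1}\|^2\le K$.

(b) If $\|\mathbf u_i\|^2\le u_{\max}$ for all $i$, then $\sum_{i\ge2}d_i^2\le Ku_{\max}$. In particular, $\limsup_i|e_i|\le\gamma$.

(c) If $\Omega_\infty$ contains the ball of radius $\rho>0$ about $\hat{\mathbf w}$, then $\sum_{i\ge2}\|\mathbf w_i-\mathbf w_{i-1}\|\le K/\rho$. In particular, $\mathbf w_i$ converges.

*Proof:* See Appendix A. ∎

The proof expands one square and sums the result over time. This replaces the ellipsoid and spheroid constructions of [3], the recursions for their radii, and the argument by contradiction used there for the error bound.

For bounded $\mathbf u_i$, part (c) applies whenever $\gamma$ overestimates the attainable error, however slightly. Indeed, if $|y_i-\hat{\mathbf w}^{\mathrm T}\mathbf u_i|\le\gamma'<\gamma$ for all $i$, one may take $\rho=(\gamma-\gamma')/\sqrt{u_{\max}}$. The next theorem gives two situations in which no such margin is needed.

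*Theorem 2:* For either algorithm, the following statements hold.

(a) If $\Omega_\infty$ is non-empty and has dimension $m-1$, then $\mathbf w_i$ converges.

(b) If the pairs $(\mathbf x_i,y_i)$ are i.i.d., then $\mathbf w_i$ converges almost surely on the event that the dictionary stays finite and $\Omega_\infty$ is non-empty.

*Proof:* See Appendix B. ∎

## IV. Counterexamples

For arbitrary data sequences, non-emptiness of $\Omega_\infty$ does not imply convergence.

*Theorem 3:* Let $\kappa$ be a Gaussian or Laplacian kernel on $\mathbb R$ of any bandwidth. Let $\mu\in(0,1)$, $\gamma>0$, $w_0\in\mathbb R$ and $P_0>0$ be arbitrary. For each of the two algorithms there are data of the form (1), with inputs in a compact interval, $f$ a multiple of $\kappa(\cdot,0)$ and $|v_i|\le\gamma$, such that

$$m=2,\qquad \|\mathbf u_i\|^2\le2,\qquad \Omega_\infty\ne\emptyset,$$

and $\mathbf w_i$ does not converge.

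*Proof:* See Appendix C. ∎

By Theorems 1(c) and 2(a), the set $\Omega_\infty$ in these examples is a single point. Hence the sufficient condition $\dim\Omega_\infty\ge m-1$ cannot be weakened to $\dim\Omega_\infty\ge m-2$.

In both examples the noise equals $\pm\gamma$, with signs chosen so that every update projects the estimate onto a line through the true parameter. Turning this line in very small steps carries the estimate back and forth with almost no loss of weighted distance. For K-BEACON the metric grows during this motion, so the turning angles must also shrink at a suitable rate.

## V. Conclusion

One inequality gives the asymptotic error bound of both kernel SMF algorithms under the original hypotheses, and gives convergence when the membership set has an interior point. Convergence persists in codimension one and, almost surely, for i.i.d. data. It fails in general when the membership set is merely non-empty, so that part of [3, Theorem 3] requires an additional hypothesis.

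## Appendix A: Proof of Theorem 1

Put

$$\mathbf z_i=\mathbf w_i-\hat{\mathbf w},\qquad V_i=\|\mathbf z_i\|_{\mathbf Q_i}^2,\qquad r_i=y_i-\hat{\mathbf w}^{\mathrm T}\mathbf u_i\in[-\gamma,\gamma].$$

At an update, (5) gives $\mathbf u_i^{\mathrm T}\mathbf z_i=-s_ic_i$, where $c_i=\gamma-s_ir_i$. Since $\mathbf z_{i-1}=\mathbf z_i-s_it_i\mathbf P_{i-1}\mathbf u_i$ and $t_iG_i=d_i$, (4) yields

$$V_{i-1}=\|\mathbf z_i\|_{\mathbf Q_{i-1}}^2+2t_ic_i+t_id_i,\qquad V_i=\|\mathbf z_i\|_{\mathbf Q_{i-1}}^2+\frac{\theta t_ic_i^2}{\gamma}. \tag{6}$$

Now $2c_i-c_i^2/\gamma=(\gamma^2-r_i^2)/\gamma\ge\gamma-|r_i|$. Therefore

$$V_{i-1}-V_i\ \ge\ t_id_i+t_i(\gamma-|r_i|), \tag{7}$$

and this also holds when there is no update. Both terms on the right are non-negative, so $V_i$ is non-increasing and each term has sum at most $V_1$.

Let $p=\|\mathbf P_1\|$, so that $K=pV_1$. Since $\mathbf Q_i$ is non-decreasing, $\mathbf P_i\preceq p\mathbf I$.

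(a) We have $\|\mathbf z_i\|^2\le pV_i\le K$ and $\|\mathbf w_i-\mathbf w_{i-1}\|^2\le p\,t_i^2G_i=p\,t_id_i$. Sum over $i$.

(b) We have $d_i=|\mathbf u_i^{\mathrm T}(\mathbf w_i-\mathbf w_{i-1})|\le\sqrt{u_{\max}}\,\|\mathbf w_i-\mathbf w_{i-1}\|$. Apply (a).

(c) The ball lies in $\mathcal C_i$, so $|r_i|+\rho\|\mathbf u_i\|\le\gamma$. Hence $\|\mathbf w_i-\mathbf w_{i-1}\|\le p\,t_i\|\mathbf u_i\|\le(p/\rho)\,t_i(\gamma-|r_i|)$. Sum over $i$. ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A and first adapt [9, Lemma 2.2] to increasing, possibly unbounded metrics. Let

$$\mathcal R=\{\mathbf a:\sup_i\|\mathbf a\|_{\mathbf Q_i}<\infty\}.$$

This is a subspace. By monotonicity and polarization, $\langle\mathbf a,\mathbf b\rangle=\lim_i\mathbf a^{\mathrm T}\mathbf Q_i\mathbf b$ defines an inner product on it. Let $\mathcal Z$ be the set of cluster points of the bounded sequence $\mathbf z_i$. Since $\|\mathbf z_i\|_{\mathbf Q_n}^2\le V_1$ for $i\ge n$, we have $\mathcal Z\subseteq\mathcal R$.

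Let $\mathbf h\in\Omega_\infty-\hat{\mathbf w}$. Applying (7) to $\hat{\mathbf w}$ and to $\hat{\mathbf w}+\mathbf h$ shows that $\|\mathbf z_i\|_{\mathbf Q_i}$ and $\|\mathbf z_i-\mathbf h\|_{\mathbf Q_i}$ converge. Thus $\mathbf h\in\mathcal R$, and $\mathbf h^{\mathrm T}\mathbf Q_i\mathbf z_i$ has a limit $L$. For $i\ge n$, the Cauchy–Schwarz inequality for $\mathbf Q_i-\mathbf Q_n$ gives

$$\big(\mathbf h^{\mathrm T}\mathbf Q_i\mathbf z_i-\mathbf h^{\mathrm T}\mathbf Q_n\mathbf z_i\big)^2\le\big(\langle\mathbf h,\mathbf h\rangle-\|\mathbf h\|_{\mathbf Q_n}^2\big)V_1.$$

Let $\mathbf z_i\to\mathbf z\in\mathcal Z$ along a subsequence, and then let $n\to\infty$. We obtain $\langle\mathbf h,\mathbf z\rangle=L$. Consequently,

$$\langle\mathbf h,\mathbf z-\mathbf z'\rangle=0\qquad\text{for all }\mathbf h\in\Omega_\infty-\hat{\mathbf w}\text{ and }\mathbf z,\mathbf z'\in\mathcal Z. \tag{8}$$

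(a) We follow the argument of [9, Theorem 2.8]. Suppose that $\mathcal Z$ contains two distinct points. The vectors $\mathbf h$ span a space of dimension $m-1$, so (8) forces $\mathcal R=\mathbb R^m$ and places $\mathcal Z$ on a line. Then $\mathbf Q_i$ converges, and every $\mathbf z\in\mathcal Z$ satisfies $\langle\mathbf z,\mathbf z\rangle=\lim_iV_i$. Hence $\mathcal Z$ has exactly two points. This is impossible for a bounded sequence whose increments tend to zero.

(b) The argument is of the kind used for random projection methods; see, e.g., [10]. Fix $n$, condition on the first $n$ data pairs, and run the algorithm with its dictionary frozen after time $n$. The sets $\mathcal C_i$, $i>n$, of this run are i.i.d. Let $\Omega'$ be their intersection. On the event in the theorem, the actual run coincides with one of these countably many frozen runs, and for that run $\Omega'\ne\emptyset$.

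It therefore suffices to prove that a frozen run converges almost surely on $E=\{\Omega'\ne\emptyset\}$. On $E$, Theorem 1 and (8) apply from time $n$ onward, with $\Omega'$ in place of $\Omega_\infty$. Define

$$X_i=\min\{1,\operatorname{dist}(\mathbf w_{i-1},\mathcal C_i)^2\},\qquad F(\mathbf w)=\mathbb E\min\{1,\operatorname{dist}(\mathbf w,\mathcal C_{n+1})^2\},$$

where the distance to the empty set is infinite. The function $F$ is continuous, and $F(\mathbf w_{i-1})$ is the conditional mean of $X_i$ given the past. On $E$ we have $\mathbf w_i\in\mathcal C_i$, so $\sum_{i>n}X_i<\infty$ by Theorem 1(a).

If $\tau$ is the first time that the partial sums of the $X_i$ exceed an integer $M$, then

$$\mathbb E\sum_{n<i\le\tau}F(\mathbf w_{i-1})=\mathbb E\sum_{n<i\le\tau}X_i\le M+1.$$

On $E$ we have $\tau=\infty$ for some $M$. Hence, almost surely on $E$, $F(\mathbf w_i)\to0$ and every cluster point of $\mathbf w_i$ is a zero of $F$.

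Each fixed zero of $F$ lies almost surely in the closed set $\Omega'$. Taking a countable dense set of zeros shows that almost surely all of them do. Thus $\mathcal Z\subseteq\Omega'-\hat{\mathbf w}$. Choosing $\mathbf h=\mathbf z$ and $\mathbf h=\mathbf z'$ in (8) and subtracting gives $\mathbf z=\mathbf z'$. ∎

## Appendix C: Proof of Theorem 3

### A. Common Construction

Scaling $y_i$, $\mathbf w_i$ and $\gamma$ by a common factor, we may assume that $\gamma=1$. Write $\kappa(x,x')=\psi(|x-x'|)$, where $\psi$ decreases continuously and strictly from $1$ toward $0$. Choose $b>0$ with $\psi(b)=\mu$, and set

$$f=(w_0-1)\kappa(\cdot,0),\qquad x_1=0,\quad v_1=1,\qquad x_2=b,\quad v_2=-1.$$

Then $e_2=-1-\mu$, and $\kappa(\cdot,b)$ enters the dictionary. All later inputs will lie in $(0,b]$, where $\kappa(x,b)>\mu$, so the dictionary never grows again. Thus $m=2$, and for $i\ge2$,

$$\mathbf u_i=\mathbf u(x_i),\qquad \mathbf u(x)=(\psi(x),\psi(b-x)).$$

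Take $\hat{\mathbf w}=(w_0-1,0)$. In the notation of Appendix A, $r_i=v_i$ and $\mathbf z_1=(1,0)$. For $i\ge2$, let $v_i=-1$ if $\mathbf u_i^{\mathrm T}\mathbf z_{i-1}\ge0$, and $v_i=1$ otherwise. This agrees with the choice of $v_2$, and it ensures that $\hat{\mathbf w}\in\Omega_\infty$.

Since $e_i=v_i-\mathbf u_i^{\mathrm T}\mathbf z_{i-1}$, we have $s_i=v_i$ and $c_i=0$. By (5) and (6),

$$d_i=|\mathbf u_i^{\mathrm T}\mathbf z_{i-1}|,\qquad \mathbf u_i^{\mathrm T}\mathbf z_i=0,\qquad V_{i-1}-V_i=t_id_i. \tag{9}$$

These relations also hold when there is no update. In particular, $\mathbf z_2$ is orthogonal to $\mathbf u_2=(\mu,1)$ and has second entry $-t_2<0$. It is therefore a positive multiple of $(1,-\mu)$.

We now change coordinates. Let $\mathbf T$ be the invertible matrix with columns $\mathbf z_2$ and $0.995\,\mathbf P_2\mathbf u_2/(\mathbf u_2^{\mathrm T}\mathbf P_2\mathbf u_2)$. Replace $\mathbf z_i$, $\mathbf u(x)$ and $\mathbf Q_i$ by

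$$\mathbf T^{-1}\mathbf z_i,\qquad \mathbf T^{\mathrm T}\mathbf u(x),\qquad \mathbf T^{\mathrm T}\mathbf Q_i\mathbf T/V_2.$$

This leaves $d_i$ unchanged and divides $t_i$ and $V_i$ by $V_2$. It therefore preserves (9), as well as (4) written for $\mathbf z_i$. In the new coordinates, for some $D>0$,

$$\mathbf z_2=(1,0),\qquad \mathbf Q_2=\operatorname{diag}(1,D),\qquad V_2=1,\qquad \mathbf u(b)=(0,0.995).$$

The first entry of $\mathbf u(x)$ is now a positive multiple of $\psi(x)-\mu\psi(b-x)$, which is positive for $0<x<b$. By continuity, there is $\eta_{\max}>0$ such that any sequence $\eta_i\in[0,\eta_{\max}]$ with $\eta_2=0$ is realized by inputs $x_i\in(0,b]$ in the form

$$\mathbf u_i=\beta_i(\eta_i,1),\qquad 0.99\le\beta_i\le1.$$

It remains to choose the $\eta_i$. By (9), $\mathbf z_i=a_i(1,-\eta_i)$ for a scalar $a_i$. Put

$$\Delta_i=|\eta_i-\eta_{i-1}|,\qquad D_i=\det\mathbf Q_i,\qquad \Phi_i(\eta)=\|(1,-\eta)\|_{\mathbf Q_i}^2.$$

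For $i\ge2$ we have $\Phi_i\ge1$ and $a_i^2\Phi_i(\eta_i)=V_i\le1$, so $|a_i|\le1$. For $i\ge3$, the formula for the inverse of a $2\times2$ matrix gives $G_i=\beta_i^2\Phi_{i-1}(\eta_i)/D_{i-1}\ge\beta_i^2/D_{i-1}$. Hence (4) and (9) yield

$$d_i=\beta_i|a_{i-1}|\Delta_i\le\Delta_i,\qquad D_i=D_{i-1}(1+\theta d_i), \tag{10}$$

$$V_{i-1}-V_i\le D_{i-1}\Delta_i^2,\qquad \Phi_i(0)-\Phi_{i-1}(0)\le D_{i-1}\Delta_i\eta_i^2. \tag{11}$$

### B. K-SM-NLMS

Here $\mathbf Q_i=\mathbf Q_2$ and $D_i=D$. We use a back-and-forth version of the slow rotation in [9, Example 2.10]. Let $\eta_i$ travel from $0$ to $\eta_{\max}$ and back infinitely often, with steps at most $2^{-k}/(4D\eta_{\max})$ on the $k$th round trip.

By (11), that trip lowers $V_i$ by at most $2^{-k-1}$. Thus $V_i\ge1/2$ for all $i$, and $\mathbf z_i$ does not tend to $\mathbf 0$. By (9), any limit of $\mathbf z_i$ would be orthogonal to both $(0,1)$ and $(\eta_{\max},1)$, and so would equal $\mathbf 0$. Hence there is no limit.

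### C. K-BEACON

For a large integer $N$, put

$$h_k=\exp(-0.4kN),\qquad \delta_k=\exp(-2kN),\qquad k\ge1.$$

Build the sequence $\eta_i$ in stages, using steps at most $\delta_k$ in stage $k$. In that stage, $\eta_i$ first oscillates inside $[0,\delta_k]$, starting and ending at $0$ and covering a distance $N-2h_k$. It then rises monotonically to $h_k$ and returns monotonically to $0$. Each stage covers a total distance $N$.

By (10), $D_i\le D\exp(kN)$ up to the end of stage $k$. By (11), that stage lowers $V_i$ by at most

$$D\exp(kN)\,N\delta_k=DN\exp(-kN),$$

and raises $\Phi_i(0)$ by at most

$$D\exp(kN)\,(N\delta_k^2+2h_k^3)=DN\exp(-3kN)+2D\exp(-0.2kN).$$

The sums of these bounds over $k\ge1$ tend to zero as $N\to\infty$. Fix $N$ so large that $h_1\le\eta_{\max}$ and, for all $i\ge2$, $V_i\ge0.99$ and $\Phi_i(0)\le1.01$. At the end of every stage we then have

$$|a_i|=\sqrt{V_i/\Phi_i(0)}\ge0.99. \tag{12}$$

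Suppose that $\mathbf z_i$ converges. Then its first entry $a_i$ converges, and (12) gives $\beta_i|a_{i-1}|\ge0.95$ for all large $i$. Since $\Delta_i\to0$, (10) gives

$$\log D_i-\log D_{i-1}=\log(1+d_i)\ge0.9\,\Delta_i$$

for all large $i$. At the peak of stage $k$, where $\eta_i=h_k$, the distance covered so far is at least $kN-1$. At these peaks, therefore, $D_i\ge C\exp(0.9kN)$ with $C>0$ independent of $k$.

If $g_i$ is the off-diagonal entry of $\mathbf Q_i$, then

$$\Phi_i(0)\Phi_i(\eta)=(\Phi_i(0)-g_i\eta)^2+D_i\eta^2\ge D_i\eta^2.$$

Hence, at the peak of stage $k$,

$$a_i^2=\frac{V_i}{\Phi_i(h_k)}\le\frac{1.01}{D_ih_k^2}\le\frac{1.01}{C}\exp(-0.1kN)\longrightarrow0.$$

Together with (12), this contradicts the convergence of $a_i$. Thus $\mathbf w_i$ does not converge. ∎
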